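\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\begin{document}

\title{The Minimax Price of Computation and Communication Lightweighting in Vertical Federated Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clients in Vertical Federated Learning (VFL) can save computation by pruning their feature models and save communication by compressing their embeddings. The existing joint analysis gives only an upper bound, which does not tend to zero. We determine the joint cost for well-conditioned least squares with bounded fourth moments, where each feature model is a weighted sum of fixed units and the head adds the embeddings. Suppose that identical clients hold $D$ units in total. Each evaluates a fraction $1-\alpha$ of its units (at least two) on each of $T$ samples and uploads $(1-\beta)T$ bits in expectation. Then the minimax squared gradient norm of the population loss has order $\min\{1,D/((1-\alpha)^2(1-\beta)T)\}$. For heterogeneous clients we give an explicit formula, which also selects the clients that should participate. It is tight up to constant factors if the uplinks are not very unbalanced, or if each client can send about $D\log^2T$ bits. The lower bound allows adaptive masks, arbitrary codes and unlimited interaction. It follows from a multi-party information inequality in which the two constraints multiply. For identical clients we also solve the problem of scheduling the ratios under total budgets, and we show that the same dependence on the ratios is optimal at fixed accuracy for smooth nonconvex models with trainable units.
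\end{abstract}

\section{Introduction}
In Vertical Federated Learning (VFL), several clients observe different features of the same samples. Sensors on different floors of a building are a typical example. Each client maps its features to an embedding, and a head model combines the embeddings into a prediction. A small device may be unable to run its whole feature model on every sample, and it may be unable to upload every embedding.

Wang et al.~\cite{lvfl} proposed Lightweight VFL (LVFL) for this situation. Client $k$ prunes its feature model at a ratio $\alpha_k$ and its embedding at a ratio $\beta_k$. Their convergence bound contains one term proportional to each ratio, and neither term decreases with training. Their experiments indicate that model pruning is the more harmful of the two, and they leave the choice of optimal ratios open. An upper bound for one algorithm cannot settle that choice. One needs to know the smallest error that any algorithm can reach with the given resources.

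We determine this error for well-conditioned least squares with bounded fourth moments and a head that adds scalar embeddings. Each feature model is a weighted sum of units, and pruning limits the number of units evaluated on each sample. As in \cite{lvfl}, the error is the squared gradient norm at the unpruned parameter. We measure it on the population loss, and we allow masks to change between samples. The contributions are as follows.

(1) For fixed units and arbitrary model sizes, pruning ratios and bit budgets, we prove a lower bound on all protocols and give an algorithm that matches it up to a constant (Theorem~\ref{thm:main}). When the uplinks are very unbalanced, the algorithm needs $O(D\log^2(T+1))$ further bits from a weak client. Here $D$ is the total number of units and $T$ is the number of samples. For identical clients the minimax error has order
\begin{equation}\label{eq:law}
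\min\Big\{1,\ \frac{D}{(1-\alpha)^2(1-\beta)\,T}\Big\}.
\end{equation}
Thus there is no error floor, the two penalties multiply, and the computation ratio enters with twice the exponent of the communication ratio.

(2) For identical clients with total budgets of evaluations and bits, we show that no adaptive pruning schedule improves by more than a constant on running the full model on fewer samples (Corollary~\ref{cor:total}).

(3) For identical clients whose units are trainable sub-networks, under smoothness and moment conditions, the number of samples needed for a fixed small error is still proportional to $D/((1-\alpha)^2(1-\beta))$ (Theorem~\ref{thm:nonconvex}). In this nonconvex case our bounds do not match in their dependence on the error.

\section{Related Work}
Embedding compression in VFL was analyzed in \cite{cvfl}. Error feedback removes the resulting error floor on a fixed dataset \cite{efvfl}, and saddle point methods give further guarantees for convex problems \cite{saddle}. These are upper bounds for particular algorithms. Chen and Zhang \cite{chenzhang} determine the number of bits needed for feature-distributed lasso estimation at full statistical precision, with unrestricted local computation. Minimax rates under privacy constraints are studied in \cite{auddy}.

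Evaluating few units per sample is a form of learning with limited attribute observation \cite{cesa,hazan}. Our use of two independent masks comes from that work. For covariates missing completely at random, Wang, Wang, Balakrishnan and Singh \cite{missing} showed that the error in a single coefficient must scale as the inverse square of the observation rate when the covariance is unknown. Risebrow and Berrett \cite{risebrow} prove minimax bounds for prescribed patterns of missing covariates. In these last two works the learner does not choose the masks, and communication is unconstrained.

The closest communication lower bound is due to Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}. Two parties who exchange $B$ bits can estimate a scalar correlation only to squared error of order $1/B$. We borrow their use of common randomness to move between correlation values. Rahmani, Yassaee and Aref \cite{rahmani} treat covariance matrices, including the interactive problem for two parties up to logarithmic factors. They show that it can pay to let one party compute cross moments from the quantized data of the other, which is the idea behind our relays.

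These results do not give a product of the two penalties, since two separate lower bounds yield only their maximum. To our knowledge, Lemma~\ref{lem:info} is the first information bound that covers many interacting parties, individual bit budgets and adaptively chosen observations together. Its proof uses Talagrand's coupling \cite{talagrand} in place of a strong data processing inequality. We pass from Fisher information to error by the van Trees method \cite{gill}, as \cite{barnes} does for horizontally partitioned data.

\section{System Model}
There are $K\ge2$ clients and a server. Client $k$ owns a set $U_k$ of $d_k$ units. These sets are disjoint, and $D=\sum_kd_k$. A unit $a$ is a sensor channel or a fixed sub-network, and $x_a\in\mathbb R$ is its output on a sample. The client has weights $\bth_k=(\theta_a)_{a\in U_k}$ and embedding $h_k=\sum_{a\in U_k}\theta_ax_a$. With $\Theta=(\bth_1,\dots,\bth_K)$ and label $y$, the objective is
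\begin{equation}\label{eq:obj}
F(\Theta)=\tfrac12\,\E\Big(\sum_{k=1}^Kh_k-y\Big)^2 .
\end{equation}
The law of $(x,y)$ is unknown, and $y$ need not be linear in $x$. Training uses $T\ge1$ independent samples $(x^i,y^i)$. As in \cite{lvfl}, everyone knows the labels. A \emph{protocol} may use public and private coins and is subject to two constraints.

\textbf{Computation.} Client $k$ accesses its data only by evaluating units. Over the whole of training, it evaluates at most $s_k$ distinct units on any one sample, where $2\le s_k\le d_k$. We write
\[
p_k=s_k/d_k=1-\alpha_k .
\]
The client may store the values and return to old samples. Each choice of unit may depend on everything it has seen.

\textbf{Communication.} The server broadcasts all uploaded bits at no cost. The public coins, the labels and the earlier bits determine who sends the next bit and when training stops. Under every admissible law, client $k$ uploads at most $B_k$ bits in expectation, where $0<B_k<\infty$. We write
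\[
1-\beta_k=\min\{1,B_k/T\}.
\]
Up to a constant, this is the fraction of its $T$ embedding values that the client can send at constant precision.

At the end, client $k$ outputs $\hat\bth_k$, which need not be sparse. The protocol is given a constant $\kappa\ge7$ and radii $r_k>0$ with $\sum_kr_k^2\le1$. They describe the admissible laws through Assumptions~\ref{as:cond}--\ref{as:model} below. The \emph{minimax error} is
\[
\mathcal E=\inf_{\text{protocols}}\ \sup_{\text{admissible laws}}\E\|\nabla F(\hat\Theta)\|^2 .
\]
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\kappa$. We write $[K]=\{1,\dots,K\}$.

\section{Minimax Lightweighting for Vertical Federated Learning}
The algorithm selects a set of clients and then runs projected gradient descent with an unbiased lightweight gradient.

\textbf{Client Selection.} Give the label the index $0$, with $r_0=p_0=1$. For $k\in[K]$, put $n_{k0}=n_{kk}=T$ and
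\begin{equation}\label{eq:n}
n_{kj}=\min\{T,\ B_j+B_k/s_k\},\qquad j\in[K]\setminus\{k\}.
\end{equation}
This counts the samples on which client $k$'s units can be compared with client $j$'s embedding. For each such sample, either $j$ sends one number or $k$ sends about $s_k$ numbers. Define
\begin{equation}\label{eq:c}
c_{kj}=\frac{d_k\,r_j^2}{p_k\,p_j\,n_{kj}},\qquad
V(A)=\sum_{k\in A}\ \sum_{j\in A\cup\{0\}}c_{kj},
\end{equation}
\begin{equation}\label{eq:phi}
\Phi=\min_{A\subseteq[K]}\Big\{\sum_{k\in[K]\setminus A}r_k^2+V(A)\Big\}.
\end{equation}
Let $A$ attain the minimum. Clients outside $A$ output zero. Let $\mathcal C_A$ be the set of $\Theta$ with $\|\bth_k\|\le r_k$ for $k\in A$ and $\bth_k=0$ otherwise.

\textbf{Feature Model Lightweighting.} For each sample, public coins give client $k\in A$ two independent uniform subsets $M_k,M_k'\subseteq U_k$ of size $\lfloor s_k/2\rfloor$. With $\bar p_k=\lfloor s_k/2\rfloor/d_k\ge p_k/3$, it computes
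\[
H_k=\frac1{\bar p_k}\sum_{b\in M_k}\theta_bx_b,\qquad
X_a=\frac{\mathbf 1\{a\in M_k'\}}{\bar p_k}\,x_a .
\]

\textbf{Feature Embedding Lightweighting.} Let $Q_\delta$ round a number at random to one of its two neighbors in $\delta\mathbb Z$, preserving its mean \cite{qsgd}. An integer $z$ is sent in a prefix code of length $O(\log(2+|z|))$. For a large constant $C_0=C_0(\kappa)$, set
\[
q_k=\min\Big\{1,\frac{B_k}{C_0T}\Big\},\qquad
q_k'=\min\Big\{1,\frac{B_k}{C_0s_kT}\Big\}.
\]
For each sample, draw public Bernoulli variables $\zeta_k,\zeta_k'$ with means $q_k,q_k'$. With $\delta_k=r_k/\sqrt{p_k}$, client $k$ publishes
\[
\hat H_k=\frac{\zeta_k}{q_k}Q_{\delta_k}(H_k),\qquad
\hat X_a=\frac{\zeta_k'\mathbf 1\{a\in M_k'\}}{q_k'\bar p_k}\,Q_1(x_a).
\]
Entries that the public coins set to zero are not sent. All masks, Bernoulli variables and roundings use independent coins.

Call $j\in A\setminus\{k\}$ a \emph{relay} for $k$ if $B_j<B_k/s_k$. Let $J_k$ be the set of relays for $k$, and let $I_k=A\setminus(J_k\cup\{k\})$. The gradient estimate for $a\in U_k$ is
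\begin{equation}\label{eq:g}
g_a=X_a\Big(H_k-y+\sum_{j\in I_k}\hat H_j\Big)+\sum_{j\in J_k}\hat X_aH_j .
\end{equation}
In a round with $N$ samples, client $k$ averages the first term. Each relay $j$ averages $\hat X_aH_j$, rounds the average with step $\delta_{kj}=r_j(p_kp_jq_k'N)^{-1/2}$, and uploads it. Client $k$ adds these averages to obtain $\hat g_a$. Algorithm~\ref{alg} uses geometrically growing batches, as in \cite{friedlander}.

\begin{algorithm}
\caption{Minimax lightweight VFL}\label{alg}
\begin{algorithmic}[1]
\State Choose $A$ by \eqref{eq:phi}. Set $\Theta^0=0$ and $\rho=1-\kappa^{-2}$.
\State Set $N_t=\lceil\rho^{-t}\rceil$. Take the largest $R$ with $\sum_{t<R}N_t\le T$.
\For{$t=0,\dots,R-1$}
\State Take $N_t$ fresh samples.
\State Each $k\in A$ uploads its values $\hat H_k$ and $\hat X_a$.
\State Each relay uploads its rounded averages.
\State Each $k\in A$ computes its block of
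\Statex \hspace{4em}$\Theta^{t+1}=\Proj_{\mathcal C_A}(\Theta^t-\hat g/\kappa)$.
\EndFor
\State Output $\Theta^R$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
A law is admissible if it satisfies the following assumptions.

\begin{assumption}[Conditioning]\label{as:cond}
$\Sigma=\E xx^\top\succeq\kappa^{-1}I$.
\end{assumption}
\begin{assumption}[Bounded Moments]\label{as:mom}
$\E y^4\le\kappa$, and $\E\ip vx^4\le\kappa$ for every unit vector $v$.
\end{assumption}
\begin{assumption}[Bounded Model]\label{as:model}
The minimizer $\Theta^*$ of $F$ satisfies $\|\bth_k^*\|\le r_k$ for all $k$.
\end{assumption}

Assumption~\ref{as:mom} implies $\Sigma\preceq\kappa I$. Hence $\|\nabla F(\Theta)\|^2$, $\|\Theta-\Theta^*\|^2$ and $F(\Theta)-F(\Theta^*)$ have the same order. All proofs are in the appendices. The first lemma describes one round of the algorithm.

\begin{lemma}\label{lem:var}
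Let Assumption~\ref{as:mom} hold and let $\Theta\in\mathcal C_A$. In a round with $N$ samples, $\hat g$ is unbiased for the gradient $\nabla_AF(\Theta)$ in the blocks of $A$, and
\[
\E\|\hat g-\nabla_AF(\Theta)\|^2\lesssim T\,V(A)/N .
\]
Client $j$ uploads at most $NB_j/(2T)$ bits in expectation, plus $O(D\log(N+1))$ if it is a relay.
\end{lemma}

The second lemma limits what any protocol can learn. Put $\ell_k=\lfloor d_k/2\rfloor\ge d_k/3$, and fix disjoint sets $P_k,S_k\subseteq U_k$ of size $\ell_k$. In $\mathbb R^{D+1}$, let $e_a$ be the coordinate vector of unit $a$, let $v_0$ be that of the label, and let $v_j=\ell_j^{-1/2}\sum_{b\in S_j}e_b$.

In the \emph{null model}, all $x_a^i$ and $y^i$ are independent standard Gaussians. For $\lambda\in\mathbb R^{K+1}$, $v=\sum_{j=0}^K\lambda_jv_j$ and $a\in P_k$, define
\[
\psi_a=\sum_{i=1}^Tx_a^i\,\ip v{(x^i,y^i)} .
\]
This is the score for a change of covariance in the direction $e_av^\top+ve_a^\top$. Let the view $\mathcal V_k$ consist of all coins, labels and uploaded bits, together with the entries evaluated by client $k$. The trace of its Fisher information is
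\[
\mathcal I_k(\lambda)=\sum_{a\in P_k}\E\big(\E[\psi_a\mid\mathcal V_k]\big)^2 .
\]

\begin{lemma}\label{lem:info}
Every protocol that meets the computation and communication constraints in the null model satisfies
\[
\mathcal I_k(\lambda)\le9\,s_k\sum_{j=0}^K\lambda_j^2\,p_j\,n_{kj}.
\]
\end{lemma}

The same numbers $n_{kj}$ govern both lemmas. This leads to the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:cond}--\ref{as:model}, for all $K\ge2$, $T\ge1$, $2\le s_k\le d_k$ and $B_k>0$, the following hold.
\begin{enumerate}
\item $\mathcal E\ge\Phi/60000$, already for Gaussian data.
\item Algorithm~\ref{alg} meets the computation constraint, uses $O(\log(T+1))$ rounds, and has $\E\|\nabla F(\Theta^R)\|^2\lesssim\Phi$. Client $j$ uploads at most $B_j/2$ bits in expectation, plus $O(D\log^2(T+1))$ if it is a relay.
\end{enumerate}
In particular, there is $C=C(\kappa)$ such that $\mathcal E\asymp\Phi$ whenever every client $j$ satisfies
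\begin{equation}\label{eq:cond}
B_j\ge\min\Big\{\max_{k\ne j}\frac{B_k}{s_k},\ CD\log^2(T+1)\Big\}.
\end{equation}
\end{theorem}

Each term of $\Phi$ has a direct meaning. Leaving out client $k$ costs $r_k^2$. Keeping two clients $k$ and $j$ costs $c_{kj}+c_{jk}$, and each of these terms contains both pruning ratios. One client's pruning therefore slows the learning of the others. The proof also shows that one minimum cut computation finds a set $A$ within a factor two of the minimum in \eqref{eq:phi}.

\begin{corollary}\label{cor:equal}
Suppose that the clients are identical: $d_k=d$, $s_k=s$, $B_k=B$ and $r_k^2=1/K$. Under Assumptions~\ref{as:cond}--\ref{as:model},
\[
\mathcal E\asymp\min\{1,\nu\},\qquad\nu=\frac{D}{(1-\alpha)^2(1-\beta)T}.
\]
\end{corollary}

We next let the units be trainable. Replace $\theta_ax_a$ by the output $\phi_a(\theta_a)$ of a sub-network that acts on client $k$'s data and has its own parameter vector $\theta_a$. Then $h_k=\sum_{a\in U_k}\phi_a$, and \eqref{eq:obj} may be nonconvex. Evaluating a unit on a sample gives access to its value and gradient. Each $\bth_k$ ranges over a nonempty closed convex set, and $\mathcal C$ is the product of these sets.

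\begin{assumption}[Trainable Units]\label{as:train}
On $\mathcal C$, the gradient $\nabla F$ is $\kappa$-Lipschitz and is obtained by differentiating under the expectation. For all $\Theta\in\mathcal C$, $k$ and $a$, the random variables $\|\nabla\phi_a\|^2$, $Kh_k^2$, $K\sum_{b\in U_k}\phi_b^2$ and $(\sum_jh_j-y)^2$ have $L^2$ norm at most $\kappa$.
\end{assumption}

We measure stationarity by $\mathcal G(\Theta)=\Theta-\Proj_{\mathcal C}(\Theta-\nabla F(\Theta)/(2\kappa))$. Without constraints, this is $\nabla F(\Theta)/(2\kappa)$.

\begin{theorem}\label{thm:nonconvex}
For identical clients, let $\mathcal E'$ be the minimax value of $\E\|\mathcal G(\hat\Theta)\|^2$ over the models and laws that satisfy Assumption~\ref{as:train}. Then $\mathcal E'\gtrsim\min\{1,\nu\}$. If $\nu\le1$, then $\mathcal E'\lesssim\sqrt\nu$.
\end{theorem}

So, for small $\varepsilon$, the number of samples needed for error $\varepsilon$ is $D/((1-\alpha)^2(1-\beta))$ times a factor whose order lies between $\varepsilon^{-1}$ and $\varepsilon^{-2}$.

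\section{Choosing the Ratios}
This section draws consequences for fixed units under Assumptions~\ref{as:cond}--\ref{as:model}.

\subsection{Comparison of the Two Mechanisms}
When $\nu$ is small, halving $1-\beta$ doubles the rate \eqref{eq:law}, while halving $1-\alpha$ quadruples it. This is the ordering observed in \cite{lvfl}, although the networks used there lie outside our model. Since $(1-\beta)T=\min\{T,B\}$, a small error $\varepsilon$ requires
\[
B\gtrsim\frac{D}{(1-\alpha)^2\varepsilon}
\]
bits per client, however many samples are available. In this model, pruning the feature models necessarily increases the communication needed.

Heterogeneous uplinks behave differently from what the weakest link would suggest. Suppose that \eqref{eq:cond} holds and that $B_k\ge s_kT$ for all clients but one. Then every $n_{kj}$ equals $T$, so the error has the same order as with unlimited bandwidth. If two clients have small budgets, the value $n_{kj}$ for that pair stays small, whatever the other clients send.

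\subsection{Long-Term Budgets}
A device may be limited by its total energy and be free to vary its pruning ratio during training. This is a version of the long-term problem proposed in \cite{lvfl}.

\begin{corollary}\label{cor:total}
For identical clients, replace the per-sample computation constraint by a limit of $L\ge1$ evaluations per client, allocated adaptively among the samples. Then
\[
\mathcal E\asymp\min\Big\{1,\ \frac{D}{\min\{T,\ B,\ L/d\}}\Big\}.
\]
This order is attained by taking $\alpha=0$ on a subset of the samples and skipping the rest.
\end{corollary}

For comparison, spend the same budget at a constant ratio $\alpha$ on $L/((1-\alpha)d)$ samples. By Corollary~\ref{cor:equal}, the term $Dd/L$ is then multiplied by $(1-\alpha)^{-1}$ and the term $D/B$ by $(1-\alpha)^{-2}$. In the minimax sense, identical clients should prune only as much as their per-sample limits force them to.

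\section{Conclusion}
We have characterized the joint cost of model pruning and limited communication in vertical federated least squares, up to constants, for every profile of clients that satisfies \eqref{eq:cond}. The cost is a loss of effective samples, and the two losses multiply even for fully adaptive protocols. Our upper bounds do not cover nonlinear heads, vector embeddings or pruning inside every layer of a deep network. The hard instances have label noise of constant size, so the nearly noiseless case is also left open, as is the dependence on $\varepsilon$ for trainable units.

\appendices

\section{The Upper Bound}
\begin{proof}[Proof of Lemma~\ref{lem:var}]
Condition on a sample $(x,y)$. For $a\in U_k$, the pair $(X_a,\hat X_a)$ and the pairs $(H_j,\hat H_j)$, $j\in A$, are independent. Their means are $(x_a,x_a)$ and $(h_j,h_j)$. Hence $g_a$ has conditional mean $x_a(\sum_jh_j-y)$ and is unbiased.

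Two distinct units both lie in $M_j$ with probability $\varrho\bar p_j^2$, for some $\varrho\in[0,1]$. Therefore
\[
\E[H_j^2\mid x]=\varrho h_j^2+(\bar p_j^{-1}-\varrho)\sum_{b\in U_j}\theta_b^2x_b^2 .
\]
Put $Y_j=h_j^2+\bar p_j^{-1}\sum_{b\in U_j}\theta_b^2x_b^2+\delta_j^2$. The conditional second moments of $H_j$, $\hat H_j$, $X_a$ and $\hat X_a$ are at most
\[
Y_j,\qquad\frac{Y_j}{q_j},\qquad\frac{3x_a^2}{p_k},\qquad\frac{3(x_a^2+1)}{p_kq_k'},
\]
respectively. Variances of independent terms add, so $\E[g_a^2\mid x,y]$ is at most
\begin{align*}
&\frac{6x_a^2}{p_k}\Big[\Big(h_k-y+\sum_{j\in I_k}h_j\Big)^2+Y_k+\sum_{j\in I_k}\frac{Y_j}{q_j}\Big]\\
&\quad+\frac{6(x_a^2+1)}{p_kq_k'}\Big[\Big(\sum_{j\in J_k}h_j\Big)^2+\sum_{j\in J_k}Y_j\Big].
\end{align*}
By Assumption~\ref{as:mom} and Minkowski's inequality, $\|Y_j\|_{L^2}\lesssim r_j^2/p_j$. The two squared sums have $L^2$ norms $O(1)$ and $O(\sum_{j\in J_k}r_j^2)$. The Cauchy--Schwarz inequality gives
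\[
\E g_a^2\lesssim\frac1{p_k}\Big[1+\frac{r_k^2}{p_k}+\sum_{j\in I_k}\frac{r_j^2}{p_jq_j}+\sum_{j\in J_k}\frac{r_j^2}{p_jq_k'}\Big].
\]
We have $Tq_j\gtrsim n_{kj}$ for $j\in I_k$ and $Tq_k'\gtrsim n_{kj}$ for $j\in J_k$. Summing over $a$ gives $\E\|g\|^2\lesssim TV(A)$, and averaging divides the variance by $N$. The relays' final roundings are conditionally independent and unbiased. They add at most $\sum_{k\in A}d_k\sum_{j\in J_k}\delta_{kj}^2\lesssim TV(A)/N$.

Since $\E|H_j|\lesssim\delta_j$ and $\E|x_a|\lesssim1$, client $j$ sends at most $C_1(q_j+q_j's_j)$ expected bits per sample, where $C_1$ depends on $\kappa$ but not on $C_0$. This is at most $B_j/(2T)$ if $C_0\ge4C_1$. Finally, $\E(\hat X_aH_j)^2\lesssim N\delta_{kj}^2$. By Jensen's inequality, each of the at most $D$ averages sent by a relay costs $O(\log(N+1))$ expected bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
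Let $\Theta^\circ$ minimize $F$ on $\mathcal C_A$. Compare it with the point obtained from $\Theta^*$ by zeroing the blocks outside $A$. Since $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$,
\begin{equation}\label{eq:bias}
\|\Theta^\circ-\Theta^*\|^2\le\kappa^2\sum_{k\notin A}r_k^2 .
\end{equation}
This settles the case $A=\emptyset$. Otherwise $V(A)\ge1/T$.

The exact projected gradient step fixes $\Theta^\circ$, and $\|I-\Sigma/\kappa\|\le\rho$. Projection is nonexpansive, so by Lemma~\ref{lem:var} the numbers $\Delta_t=\E\|\Theta^t-\Theta^\circ\|^2$ satisfy
\[
\Delta_{t+1}\le\rho^2\Delta_t+O(TV(A)\rho^t),\qquad\Delta_0\le1 .
\]
Thus $\Delta_R\lesssim\rho^{2R}+TV(A)\rho^R$. The choice of $R$ gives
\[
\rho^{-(R-1)}\le T<\sum_{t\le R}N_t\le\frac{2\rho^{-R}}{1-\rho}.
\]
Hence $R=O(\log(T+1))$ and $\Delta_R\lesssim V(A)$. With \eqref{eq:bias}, this proves the error bound. Summing the bit counts of Lemma~\ref{lem:var} over the rounds completes the proof.
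\end{proof}

\section{Proof of Lemma~\ref{lem:info}}
Enlarging $\mathcal V_k$ can only increase $\mathcal I_k$. When $d_j$ is odd, we therefore count the values of the unit outside $P_j\cup S_j$ among the coins. After training, we let each client $j$ evaluate further units in a fixed order. It stops when, on every sample, it has evaluated exactly $m_j=\min\{s_j,\ell_j\}$ units of $P_j$ and $m_j$ units of $S_j$. Repeated evaluations of an entry are ignored.

Let $\Pi$ consist of all coins, labels and uploaded bits. Let $\tilde x_a\in\mathbb R^T$ have $i$th entry $x_a^i$ if that entry was evaluated, and zero otherwise. We use three facts about the null model.

\emph{(a)} List the evaluations in the order of execution. Each position is determined by the coins, the labels and the earlier values. By induction, the entries not yet evaluated remain independent standard Gaussians given this history.

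\emph{(b)} Suppose that each of $\xi_1,\dots,\xi_n$ is standard Gaussian given the past, that each coefficient $b_t$ is determined by the past, and that $\sum_tb_t^2$ equals a constant $b^2$. Then $\sum_tb_t\xi_t\sim N(0,b^2)$. Indeed, $\exp(\eta\sum_tb_t\xi_t-\eta^2b^2/2)$ has mean one for every $\eta$.

\emph{(c)} Fix the coins and labels. Each bit is a function of the earlier bits and the sender's data. The inputs consistent with a transcript therefore form a product set $\Omega_1\times\dots\times\Omega_K$. Given $\Pi$, the clients' data are independent with laws $\gamma(\cdot\mid\Omega_j)$, where $\gamma$ is standard Gaussian measure. Moreover, $\gamma(\Omega_j)$ is the product of the conditional probabilities of the bits sent by $j$. Each bit has conditional entropy at most $\ln2$, so
\begin{equation}\label{eq:bits}
\E\ln\frac1{\gamma(\Omega_j)}\le B_j\ln2 .
\end{equation}

\subsection{Reduction to Pairs of Clients}
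For $\sigma\in\{\pm1\}^{P_k}$ and $j\in[K]$, define vectors in $\mathbb R^T$ by
\[
w^\sigma=\frac1{\sqrt{m_k}}\sum_{a\in P_k}\sigma_a\tilde x_a,\qquad
z_j=\frac1{\sqrt{m_j}}\sum_{b\in S_j}\tilde x_b ,
\]
and let $z_0$ be the vector of labels. Fix $\sigma$ and apply (b), conditionally on the coins and labels, to linear combinations of the coordinates. This shows that $w^\sigma,z_0,\dots,z_K$ are independent standard Gaussian vectors.

Put $\mu_0=1$ and $\mu_j=m_j/\ell_j$, so that $\mu_j\le3p_j$ for all $j$. By (a), the conditional mean of $\psi_a$ given all the views is
\begin{equation}\label{eq:allviews}
\sum_{j=0}^K\lambda_j\sqrt{\mu_j}\,\ip{\tilde x_a}{z_j}.
\end{equation}
Its conditional mean given $\mathcal V_k$ is obtained by replacing $z_j$ with $\bar z_j=\E[z_j\mid\mathcal V_k]$. Averaging over uniform $\sigma$ gives
\[
\mathcal I_k(\lambda)\le m_k\,\E_\sigma\E\Big(\sum_j\lambda_j\sqrt{\mu_j}\,\ip{w^\sigma}{\bar z_j}\Big)^2 .
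\]
Given $\mathcal V_k$, the vectors $w^\sigma,z_0,z_k$ are known, and the other $z_j$ are independent by (c). So for $j\ne l$,
\[
\E\,\ip{w^\sigma}{\bar z_j}\ip{w^\sigma}{\bar z_l}=\E\,\ip{w^\sigma}{z_j}\ip{w^\sigma}{z_l}=0 .
\]
It follows that
\begin{equation}\label{eq:pairs}
\mathcal I_k(\lambda)\le3\sum_j\lambda_j^2p_j\cdot m_k\,\E_\sigma\E\ip{w^\sigma}{\bar z_j}^2 .
\end{equation}
Jensen's inequality gives $\E\ip{w^\sigma}{\bar z_j}^2\le\E\ip{w^\sigma}{z_j}^2=T$ for every $j$. Since $m_k\le s_k$, it remains to prove that
\begin{equation}\label{eq:goal}
m_k\,\E_\sigma\E\ip{w^\sigma}{\bar z_j}^2\le3(B_k+s_kB_j)
\end{equation}
for $j\notin\{0,k\}$. For such $j$, we have $\bar z_j=\E[z_j\mid\Pi]$ by (c).

\subsection{A Coupling Inequality}
Let $w,z$ be independent standard Gaussian vectors in $\mathbb R^T$. Suppose that, given $\Pi$, the pairs $(w,w')$ and $(z,z')$ are independent and each of $w',z'$ is standard Gaussian. With $\bar z=\E[z\mid\Pi]$, we claim that
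\begin{equation}\label{eq:couple}
\E\ip w{\bar z}^2\le2\E\|w-w'\|^2+2\E\|z-z'\|^2 .
\end{equation}

The variables $\ip w{\bar z}$ and $\ip w{z-\bar z}$ are orthogonal, and $\E\ip wz^2=\E\ip{w'}{z'}^2=T$. Using $a^2\ge2ab-b^2$,
\begin{align}
\E\ip w{\bar z}^2&=T-\E\ip w{z-\bar z}^2\notag\\
&\le2T-2\,\E\big[\ip w{z-\bar z}\ip{w'}{z'}\big].\label{eq:ab}
\end{align}
Define the matrices
\[
G_w=\E[(w-w')w'^\top\mid\Pi],\quad G_z=\E[(z-z')z'^\top\mid\Pi].
\]
By conditional independence and $\E[z'\mid\Pi]=0$, the product in \eqref{eq:ab} has conditional mean $\ip{I+G_w}{I+G_z}_F$. So the right side of \eqref{eq:ab} equals
\[
-2\E\tr G_w-2\E\tr G_z-2\E\ip{G_w}{G_z}_F .
\]
Since $\E\|w\|^2=\E\|w'\|^2$, we have $-2\E\tr G_w=\E\|w-w'\|^2$. The coordinates of $w'$ are orthonormal given $\Pi$, so Bessel's inequality gives $\E\|G_w\|_F^2\le\E\|w-w'\|^2$. The same statements hold for $z$. Now \eqref{eq:couple} follows from $2|\ip{G_w}{G_z}_F|\le\|G_w\|_F^2+\|G_z\|_F^2$.

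\subsection{A Coupling That Follows the Masks}
Fix a client $l$ and condition on $\Pi$. Let $\xi_1,\dots,\xi_n$, with $n=2m_lT$, be the values it evaluates, in order. The position of $\xi_t$ is determined by $\Pi$ and $\xi_{<t}$.

Run the client against this fixed transcript on data with law $\gamma$, truncating any evaluations beyond its cap. The resulting sequence is standard Gaussian, as in (a). By (c), the law of $\xi$ given $\Pi$ therefore has density at most $1/\gamma(\Omega_l)$ with respect to the standard Gaussian. Its relative entropy is at most $\ln(1/\gamma(\Omega_l))$.

Let $\xi_t'$ be the image of $\xi_t$ under the increasing map that carries its conditional law, given $(\Pi,\xi_{<t})$, to $N(0,1)$. Then $\xi_t'$ is standard Gaussian given $(\Pi,\xi_{<t})$. Talagrand's inequality \cite{talagrand} states that the increasing coupling of a law $P$ on $\mathbb R$ with $N(0,1)$ has mean squared distance at most $2\,\mathrm{KL}(P\,\|\,N(0,1))$. The chain rule for relative entropy and \eqref{eq:bits} give
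\begin{equation}\label{eq:transport}
\E\sum_t(\xi_t-\xi_t')^2\le2B_l\ln2 .
\end{equation}

Define $w'^\sigma$ and $z_j'$ by the same formulas as $w^\sigma$ and $z_j$, keeping the positions and replacing each value $\xi_t$ by $\xi_t'$. By (b), each is standard Gaussian given $\Pi$. They are functions of $\Pi$ and of the data of clients $k$ and $j$, respectively. So (c) shows that \eqref{eq:couple} applies.

The Cauchy--Schwarz inequality on each sample and \eqref{eq:transport} give
\[
\E\|z_j-z_j'\|^2\le2B_j\ln2 .
\]
The units evaluated on one sample are distinct, and the coupling does not depend on $\sigma$. Averaging over $\sigma$ therefore removes all cross terms, and
\[
\E_\sigma\E\|w^\sigma-w'^\sigma\|^2\le\frac{2B_k\ln2}{m_k}.
\]
By \eqref{eq:couple}, the left side of \eqref{eq:goal} is at most $4\ln2\,(B_k+m_kB_j)$. Since $4\ln2<3$, this proves \eqref{eq:goal} and the lemma. \qed

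\section{The Lower Bound}
Call nonnegative numbers $f_{kj}$, for $k\in[K]$ and $0\le j\le K$, a \emph{flow} if
\[
f_k:=\sum_{j=0}^Kf_{kj}\le r_k^2,\qquad\sum_{k=1}^Kf_{kj}\le r_j^2 .
\]
The second condition for $j=0$ follows from the first. Put $\lambda_{kj}=f_{kj}/(r_j\sqrt{f_k})$, or zero if $f_k=0$, and let $\lambda_k=(\lambda_{kj})_j$.

\begin{lemma}\label{lem:flow}
For every flow there is a family of admissible centered Gaussian laws, with joint covariance between $\frac12I$ and $\frac32I$, that has the following property. Fix constraints on evaluations and on expected bits. Suppose that all protocols meeting them in the null model have $\mathcal I_k(\lambda_k)\le9d_k^2$ for all $k$. Then every protocol meeting them on the family has, for some member of the family,
\[
\E\|\hat\Theta-\Theta^*\|^2\ge\frac1{15000}\sum_kf_k .
\]
\end{lemma}

\begin{proof}
\emph{The family.} The definition of $\lambda_{kj}$ gives
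\begin{equation}\label{eq:schur}
\sum_j\lambda_{kj}r_j=\sqrt{f_k},\qquad\sum_k\lambda_{kj}\sqrt{f_k}\le r_j .
\end{equation}
By the Schur test, the matrix $(\lambda_{kj})$ has operator norm at most one. Let $u_k$ be supported on $P_k$, with coordinates of absolute value at most $1/(4\sqrt{\ell_k})$. Then $\|u_k\|\le1/4$. Let $(x,y)\sim N(0,\Gamma(u))$, where
\begin{align*}
\Gamma(u)=I&-\frac14\sum_{j=1}^Kr_j(v_jv_0^\top+v_0v_j^\top)\\
&+\sum_{k=1}^K\sum_{j=0}^K\lambda_{kj}(u_kv_j^\top+v_ju_k^\top).
\end{align*}
All the vectors $u_k$ and $v_j$ are mutually orthogonal, so each of the two perturbations has norm at most $1/4$. Hence $\frac12I\preceq\Gamma(u)\preceq\frac32I$, and Assumptions~\ref{as:cond} and~\ref{as:mom} hold because $\kappa\ge7$.

\emph{The minimizer.} The vector $\Theta^*=\sum_k\tau_ku_k-\sum_{j\ge1}\omega_jv_j$ solves $\Sigma\Theta^*=\E xy$ if
\[
\omega_j=\frac{r_j}4+\sum_k\lambda_{kj}\|u_k\|^2\tau_k,\quad
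\tau_k=\lambda_{k0}+\sum_{j\ge1}\lambda_{kj}\omega_j .
\]
Iterate these equations from zero. The iterates increase, and by \eqref{eq:schur} they satisfy $\omega_j\le r_j/2$ and $\tau_k\le\sqrt{f_k}$. They therefore converge to a solution. It satisfies
\[
\|\bth_k^*\|^2\le r_k^2/4+f_k/16\le r_k^2,
\]
which is Assumption~\ref{as:model}. Since $\omega_j\ge r_j/4$, we also have $\tau_k\ge\sqrt{f_k}/4$. Every iterate is nondecreasing in $\|u_k\|$, and hence so is $\tau_k$. The solution is smooth in $u$, because $\Theta^*=\Sigma^{-1}\E xy$ and $\omega_j=-\ip{v_j}{\Theta^*}$. Writing $\dv_k\Theta=\sum_{a\in P_k}\partial\theta_a/\partial u_a$, we obtain
\begin{equation}\label{eq:div}
\dv_k\Theta^*=\ell_k\tau_k+\ip{u_k}{\nabla_{u_k}\tau_k}\ge\ell_k\sqrt{f_k}/4 .
\end{equation}

\emph{Reduction to the null model.} Projecting $\hat\bth_k$ onto the ball of radius $r_k$ does not increase its error, so assume that it is bounded. Then $\bar\Theta(u)=\E_u\hat\Theta$ is smooth in $u$. Put $L_k(u)=\E_u\|\hat\bth_k-\bth_k^*\|^2$.

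Fix $u$. Generate each sample as $Z+Z'/\sqrt2$, where $Z\sim N(0,\Gamma(u)-I/2)$ is a public coin and $Z'\sim N(0,I)$ is independent of it. Evaluating an entry of the sample takes one evaluation of the same entry of $Z'$. The protocol thus becomes a protocol on $Z'$ that meets the same constraints in the null model.

With the law of $Z$ held fixed, adding $\eta$ to $u_a$ amounts to changing the covariance of $Z'$ to $I+2\eta(e_av^\top+ve_a^\top)$, where $v=\sum_j\lambda_{kj}v_j$. Let $\psi_a$ and $\mathcal V_k$ refer to the protocol on $Z'$. The output $\hat\theta_a$ is a function of $\mathcal V_k$, and $\E\psi_a=0$. So
\[
\frac{\partial\bar\theta_a}{\partial u_a}=2\E[\hat\theta_a\psi_a]=2\E\big[(\hat\theta_a-\theta_a^*)\,\E[\psi_a\mid\mathcal V_k]\big].
\]
The Cauchy--Schwarz inequality and the hypothesis give
\begin{equation}\label{eq:divbar}
\dv_k\bar\Theta\le6d_k\sqrt{L_k(u)}\le18\ell_k\sqrt{L_k(u)} .
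\end{equation}

\emph{Averaging.} Give the coordinates of $u$ independent priors. On an interval $[-b,b]$, use the density $b^{-1}\cos^2(\pi t/(2b))$. It vanishes at the endpoints and has Fisher information $\pi^2/b^2$. The joint density $\varpi$ then satisfies $\E\|\nabla_{u_k}\ln\varpi\|^2=16\pi^2\ell_k^2$. Integration by parts gives
\begin{align*}
\E\dv_k(\Theta^*-\bar\Theta)&=\E\sum_{a\in P_k}(\bar\theta_a-\theta_a^*)\frac{\partial\ln\varpi}{\partial u_a}\\
&\le4\pi\ell_k\sqrt{\E L_k(u)} .
\end{align*}
Together with \eqref{eq:div} and \eqref{eq:divbar}, this yields
\[
\sqrt{f_k}/4\le(18+4\pi)\sqrt{\E L_k(u)} .
\]
Hence $\E L_k(u)\ge f_k/15000$. Sum over $k$ to finish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Form a network with left vertices $k\in[K]$ and right vertices $j\in\{0,\dots,K\}$. The edge from the source to $k$ has capacity $r_k^2$, and the edge from $k$ to $j$ has capacity $c_{kj}$. The edge from $j$ to the sink has capacity $r_j^2$ if $j\ge1$ and infinite capacity if $j=0$.

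Given a finite cut, let $A$ be the set of clients whose source and sink edges are both uncut. All edges from $A$ to $A\cup\{0\}$ must be cut. The cut therefore has value at least $\sum_{k\notin A}r_k^2+V(A)\ge\Phi$. Conversely, every set $A$ yields a cut of value at most $2\sum_{k\notin A}r_k^2+V(A)$, which proves the remark after Theorem~\ref{thm:main}.

By the max-flow min-cut theorem, there is a flow with $f_{kj}\le c_{kj}$ and $\sum_kf_k\ge\Phi$. By \eqref{eq:c}, $s_kp_jn_{kj}/r_j^2=d_k^2/c_{kj}$. If $f_k>0$, Lemma~\ref{lem:info} gives
\[
\mathcal I_k(\lambda_k)\le9d_k^2\sum_j\frac{f_{kj}^2}{f_k\,c_{kj}}\le9d_k^2 .
\]
If $f_k=0$, then $\mathcal I_k(\lambda_k)=0$. Lemma~\ref{lem:flow} now gives a law with $\E\|\hat\Theta-\Theta^*\|^2\ge\Phi/15000$. For this law, $\|\nabla F(\hat\Theta)\|^2\ge\|\hat\Theta-\Theta^*\|^2/4$.
\end{proof}

\section{Identical Clients}
Write $p=1-\alpha$ and $q=1-\beta$, so that $\nu=D/(p^2qT)$.

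\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Condition \eqref{eq:cond} holds, and $qT\le n_{kj}\le\frac32qT$ for distinct clients. The choices $A=\emptyset$ and $A=[K]$ give $\Phi\le\min\{1,2\nu\}$. If $|A|\le K/2$, the omitted clients contribute at least $1/2$. If $|A|>K/2$, there are at least $K^2/8$ ordered pairs of distinct clients in $A$. Each contributes at least $2d/(3Kp^2qT)$, so $V(A)\ge\nu/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
For the lower bound, take $\phi_a=\theta_ax_a$ and let $\mathcal C$ be the product of the balls of radius $K^{-1/2}$. The laws of Lemma~\ref{lem:flow} satisfy Assumption~\ref{as:train}, since all four $L^2$ norms are at most $3\sqrt3$. For these laws, the projected gradient map in the definition of $\mathcal G$ fixes $\Theta^*$ and has Lipschitz constant at most $1-1/(4\kappa)$. So $\|\mathcal G(\Theta)\|\ge\|\Theta-\Theta^*\|/(4\kappa)$. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:equal} now give $\mathcal E'\gtrsim\min\{1,\nu\}$.

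For the upper bound, use \eqref{eq:g} with $A=[K]$. Replace $\theta_bx_b$ by $\phi_b$ in $H_k$, and replace $x_a$ by $\nabla\phi_a$ in $X_a$. There are no relays, and the $\hat X_a$ are not sent. Assumption~\ref{as:train} supplies the moment bounds used in Lemma~\ref{lem:var}, including $\|Y_j\|_{L^2}\lesssim1/(Kp)$. Hence the bit budgets hold, and on a batch of size $N$ the error $\epsilon=\hat g-\nabla F$ satisfies $\E\|\epsilon\|^2\lesssim\nu T/N$.

We finish with the argument of \cite{ghadimi}. Let $\Theta^+=\Proj_{\mathcal C}(\Theta-\hat g/(2\kappa))$ and $\Delta=\Theta^+-\Theta$. The projection gives $\ip{\hat g}\Delta\le-2\kappa\|\Delta\|^2$. Smoothness and Young's inequality then give
\[
F(\Theta^+)\le F(\Theta)-\kappa\|\Delta\|^2+\|\epsilon\|^2/(2\kappa).
\]
Also $\|\mathcal G(\Theta)\|\le\|\Delta\|+\|\epsilon\|/(2\kappa)$, and $0\le F\le\kappa/2$ on $\mathcal C$. Start in $\mathcal C$ and run $R=\lfloor\nu^{-1/2}\rfloor$ steps with $N=\lfloor T/R\rfloor$. Both are positive because $1/T\le\nu\le1$. Output one of $\Theta^0,\dots,\Theta^{R-1}$, chosen uniformly by a public coin. Summing the inequalities gives $\E\|\mathcal G(\hat\Theta)\|^2\lesssim1/R+\nu R\lesssim\sqrt\nu$.
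\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:total}]
If $L<d$, output zero. Otherwise apply Corollary~\ref{cor:equal} with $s=d$ to $\min\{T,\lfloor L/d\rfloor\}$ samples. When $s=d$, the proof of Lemma~\ref{lem:var} also holds with both masks equal to $U_k$ and $\bar p_k=1$. This proves the upper bound without pruning. Corollary~\ref{cor:equal} also gives the lower bound $\min\{1,D/\min\{T,B\}\}$.

It remains to prove a lower bound of order $\varepsilon=\min\{1,Dd/L\}$. Use the flow with $f_{k0}=0$ and $f_{kj}=\varepsilon/K^2$ for $j\ge1$. Its nonzero weights all equal $\lambda=\sqrt\varepsilon/K$. Write $\ell=\lfloor d/2\rfloor$.

Fix $k$ and $\sigma\in\{\pm1\}^{P_k}$. In the null model, list all evaluations in order, without adding any. Let $W_i(t)$ be the $\sigma$-signed sum of the entries of $P_k$ on sample $i$ evaluated by time $t$. Let $Z_i(t)$ be $\lambda/\sqrt\ell$ times the sum of the entries of $\bigcup_jS_j$ on that sample evaluated by time $t$. Denote the final vectors by $W$ and $Z$. Conditioning on all the views, as in \eqref{eq:allviews}, gives $\mathcal I_k(\lambda_k)\le\E_\sigma\E\ip WZ^2$.

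The processes $W_i$, $Z_i$ and $\ip WZ$ are martingales with a bounded number of steps. The evaluation budgets give $\E\|W\|^2\le L$ and $\E\|Z\|^2\le\lambda^2KL/\ell$. An evaluation in $P_k$ on sample $i$ adds conditional variance $Z_i(t-1)^2$ to $\ip WZ$. An evaluation in $\bigcup_jS_j$ adds $\lambda^2W_i(t-1)^2/\ell$.

The position of evaluation $t$ is known at time $t-1$, and $W_i^2$ and $Z_i^2$ are submartingales. So replacing these squares by their final values can only increase the expected sum of the variances. Each sample has at most $\ell$ evaluations of the first kind and $K\ell$ of the second. Hence
\begin{align*}
\E\ip WZ^2&\le\ell\,\E\|Z\|^2+K\lambda^2\E\|W\|^2\\
&\le2\varepsilon L/K\le2d^2 .
\end{align*}
Lemma~\ref{lem:flow} gives $\mathcal E\gtrsim\varepsilon$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{lvfl} H.~Wang, X.~Liu, Y.~Liu, J.~Zhou, W.~Yang, and X.~Zhong, ``Computation and communication efficient lightweighting vertical federated learning for smart building IoT,'' arXiv:2404.00466, 2024.
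\bibitem{cvfl} T.~Castiglia, A.~Das, S.~Wang, and S.~Patterson, ``Compressed-VFL: Communication-efficient learning with vertically partitioned data,'' in \emph{Proc. ICML}, 2022.
\bibitem{efvfl} P.~Valdeira, J.~Xavier, C.~Soares, and Y.~Chi, ``Communication-efficient vertical federated learning via compressed error feedback,'' arXiv:2406.14420, 2024.
\bibitem{saddle} A.~Beznosikov \emph{et al.}, ``Exploring new frontiers in vertical federated learning: The role of saddle point reformulation,'' arXiv:2602.15996, 2026.
\bibitem{chenzhang} Z.~Chen and W.~Zhang, ``Scalable estimation and inference for feature-distributed high-dimensional data,'' arXiv:2612.12417, 2026.
\bibitem{auddy} A.~Auddy, T.~T. Cai, and A.~Chakraborty, ``Interaction and minimax rates in differentially private vertical federated linear regression,'' arXiv:2612.06230, 2026.
\bibitem{cesa} N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir, ``Efficient learning with partially observed attributes,'' \emph{J. Mach. Learn. Res.}, vol.~12, 2011.
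\bibitem{hazan} E.~Hazan and T.~Koren, ``Linear regression with limited observation,'' in \emph{Proc. ICML}, 2012.
\bibitem{missing} Y.~Wang, J.~Wang, S.~Balakrishnan, and A.~Singh, ``Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates,'' arXiv:1702.02686, 2017.
\bibitem{risebrow} B.~M. Risebrow and T.~B. Berrett, ``Semi-supervised linear regression with missing covariates,'' arXiv:2602.13729, 2026.
\bibitem{hlps} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. STOC}, 2019.
\bibitem{rahmani} M.~R. Rahmani, M.~H. Yassaee, and M.~R. Aref, ``Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality,'' arXiv:2507.16953, 2025.
\bibitem{talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, pp.~587--600, 1996.
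\bibitem{gill} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, pp.~59--79, 1995.
\bibitem{barnes} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' arXiv:1902.02890, 2019.
\bibitem{qsgd} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{friedlander} M.~P. Friedlander and M.~Schmidt, ``Hybrid deterministic-stochastic methods for data fitting,'' \emph{SIAM J. Sci. Comput.}, vol.~34, 2012.
\bibitem{ghadimi} S.~Ghadimi, G.~Lan, and H.~Zhang, ``Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization,'' \emph{Math. Program.}, vol.~155, pp.~267--305, 2016.
\end{thebibliography}

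\end{document}
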